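# The Price of Not Knowing the Crowd in Label Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

In label crowdsourcing, a taskmaster spends a budget of queries on unreliable workers, and the labels are inferred from their answers. Lahouti and Hassibi identified the best fidelity that a given budget can buy. Their query scheme is tuned to the distribution of worker skills. This paper determines how closely their limit can be approached when the queries are fixed before that distribution is known. For uniform binary labels and yes/no queries, the budget must be multiplied by exactly $\frac{\pi^2\ln 2}{2}=3.4205\ldots$ The lower bound holds for all non-adaptive schemes, with queries of any size and form, even if every spammer is identified during inference. One family of majority queries attains this factor for all skill distributions at once. For $M$-ary answers, we find the exact optimal fidelity constant as reliable workers become rare, and show that the factor is never below $\pi/2$.

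## 1 Introduction

A crowdsourced labeling project often begins by posting a list of questions on an open platform. The answers arrive later, and only then does it emerge whether nine workers in ten were reliable, or one in ten. The same list has to serve in both cases.

Lahouti and Hassibi [1] treat the questions as a joint source-channel code. For uniform binary labels, they show that error probability $\hat\epsilon$ costs
$$R_{\min}=\frac{1-H_b(\hat\epsilon)}{C}\tag{1}$$
queries per item, where $H_b$ is the binary entropy and $C$ is the capacity of the crowd. Their taskmaster does not know the skill of any particular worker. The taskmaster does know $C$, and uses it to decide how far to compress the labels. It is natural to ask whether (1) can be strengthened to hold for a scheme chosen without this knowledge.

In coding theory this is the problem of graceful degradation. The closest work is that of Roozbehani and Polyanskiy [2]. They introduced low density majority codes, analyzed belief propagation for them, and showed that they reach trade-offs on the erasure channel that systematic linear codes cannot. The converses they state for unrestricted codes compare two channel qualities, as do the related source broadcast bounds in [3, 4, 5]. Such bounds cannot prove a loss factor above 2, because half of the budget can be devoted to each of two crowds. A continuum of noise levels is considered in [6] for Gaussian sources and channels. In [7], the restriction studied is the number of items in a query, with the noise level known. To our knowledge, neither the optimal factor nor the optimality of majority codes among all codes has been established before.

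Here we prove that the factor is $\pi^2\ln2/2$. The converse shows that, at some level of crowd quality, the optimal decoder of any code essentially adds up one contribution per answer. Such a decoder loses a factor $\pi\ln2$ to one-bit quantization, and a factor $\pi/2$ to rounding a Gaussian sum to a label. We then show that majority queries lose no more than this for any crowd.

## 2 Modeling an Unknown Crowd

### 2.1 Labels and Queries: Source and Code

The label vector $X$ is uniform on $\{-1,1\}^n$. A *code* is a list of $m$ arbitrary functions
$$f_1,\dots,f_m:\{-1,1\}^n\to\{1,\dots,M\}.$$
The list may be random, provided it is independent of $X$ and known to the decoder. A *scheme of rate $R>0$* is a sequence of codes with $n\to\infty$ and $m/n\to R$. As in [1], there is no feedback.

### 2.2 Workers: Channels

Each query goes to an independently drawn worker. For $M=2$, a *crowd* is a distribution of error probabilities $\epsilon\in[0,1/2]$. A worker of skill $\epsilon$ flips the correct answer with probability $\epsilon$. The decoder sees each worker's skill, and the capacity is $C=1-\mathbb E H_b(\epsilon)$.

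This is the scenario called SL-CS in [1]. The scenario SL-UK, in which skills are hidden, is equivalent to the crowd with constant skill $\mathbb E\epsilon$, so it is included.

In the spammer-hammer crowd SHC($q$), defined for every $M$, a worker is a hammer with probability $q$ and a spammer otherwise. Hammers answer correctly, spammers answer uniformly at random, and the decoder knows who is who. Here $C=q\log_2M$.

### 2.3 Fidelity and the Design Problem

The error $\hat\epsilon$ of a code is the expected fraction of wrong labels under optimal decoding. The error of a scheme is the limit superior of the errors of its codes. For SHC($q$) we write $\hat\epsilon(q)$, which is nonincreasing in $q$.

A scheme of rate $R$ is *$\lambda$-competitive* for a class of crowds if every crowd in the class satisfies
$$1-H_b(\hat\epsilon)\ \ge\ \min\{1,\ RC/\lambda\}.\tag{2}$$
By (1), such a scheme always does at least as well as a taskmaster who knows the crowd and has budget $R/\lambda$. The design problem is to minimize $\lambda$.

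## 3 Budget-Fidelity Limits for an Unknown Crowd

### 3.1 Background

We use four known facts. Here $|\cdot|$ is the Euclidean norm. Entropies and mutual informations, other than $H_b$ and $C$, are in nats.

**(F1) Variational inequality.** For finitely valued $U,V$ and a real function $g$,
$$\mathbb E g(U,V)\le I(U;V)+\ln\mathbb E e^{g(U,V')},$$
where $V'$ has the law of $V$ and is independent of $U$.

**(F2) Maurey's inequality [8].** If $\varphi:\mathbb R^n\to\mathbb R$ is convex and $X$ is uniform on $\{-1,1\}^n$, then
$$\mathbb E\exp\Big(\inf_z\big\{\varphi(z)+\tfrac1{16}|X-z|^2\big\}\Big)\le\frac1{\mathbb E e^{-\varphi(X)}}\le e^{\mathbb E\varphi(X)}.$$

**(F3) Mean central limit theorem [9].** If $\xi_j$ are independent and centered, with $|\xi_j|\le b$ and total variance $\sigma^2$, then $\mathbb E|\sum_j\xi_j|\le\sqrt{2/\pi}\,\sigma+b$.

**(F4) Hoeffding decomposition [10].** A square-integrable function of independent variables $A_1,\dots,A_N$ is uniquely a sum of orthogonal components indexed by the sets $S\subseteq\{1,\dots,N\}$. Component $S$ depends only on $(A_j)_{j\in S}$ and has mean zero in each of these variables.

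### 3.2 Bounds for Arbitrary Queries

**Theorem 1.** *Let $M=2$ and $R>0$. A scheme of rate $R$ that is $\lambda$-competitive for all crowds exists if and only if*
$$\lambda\ \ge\ \lambda^*:=\frac{\pi^2\ln2}{2}.$$
*The same holds if only the crowds* SHC($q$), $0<q\le1$, *are considered.*

Necessity follows from Corollary 1 below, and sufficiency from Theorem 3.

To state the converse for every $M$, let $G$ be a standard Gaussian vector in $\mathbb R^d$ and put
$$\gamma_M=\sup_{d\ge1}\ \sup_{c_1,\dots,c_M\in\mathbb R^d}\mathbb E\max_y\big(2\langle G,c_y\rangle-|c_y|^2\big),\qquad \beta_M=\sqrt{2\gamma_M/\pi}.$$
Thus $\gamma_M$ is the largest reduction in squared error that an $M$-point quantizer of $G$ can give. Appendix B checks that $\gamma_2=\beta_2=2/\pi$ and $\gamma_M\le2\ln M$.

**Theorem 2.** *For every $M\ge2$ and $\zeta>0$ there is a constant $K$ with the following property. Take any code with $m$ queries on $n$ items, and any $q_0$ with $K/m\le q_0\le\min\{1/K,\,n/m\}$. Then some $q\in[q_0/K,\,q_0]$ satisfies*
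$$1-2\hat\epsilon(q)\le(\beta_M+\zeta)\sqrt{qm/n}.$$

Appendix A contains the proof. The constant $\beta_M$ is best possible for every $M$, as the next statement shows. It is proved in Appendix B.

**Corollary 1.** *For every $M\ge2$ and $R>0$,*
$$\sup_{\text{schemes of rate }R}\ \liminf_{q\to0}\frac{1-2\hat\epsilon(q)}{\sqrt{qR}}=\beta_M.$$
*A scheme that is $\lambda$-competitive for all crowds* SHC($q$) *has $\lambda\ge\pi\ln M/\gamma_M\ge\pi/2$.*

For comparison, (1) gives the constant $\sqrt{2\ln M}$ when the scheme may depend on $q$. For yes/no queries, ignorance of $q$ lowers the constant from $1.177$ to $0.637$.

Three remarks describe the scope of these results.

(i) Any $j$ given crowds can be served with factor $j$ by splitting the budget. Hence even converses that compare three crowds at a time cannot yield Theorem 1.

(ii) A pilot round of $o(n)$ queries would reveal $q$ and restore (1). On spammer-hammer crowds, $\lambda^*$ is therefore also the worst-case value of feedback.

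(iii) The lower bound needs a wide range of $q$, and our $K$ is very large. It also needs the class to contain crowds with identified spammers. For constant-skill crowds alone and $R=1$, asking for each label once attains (1). We do not determine the optimal factor for $M>2$.

## 4 $k$-ary Majority Coding

Let $k$ be odd. A majority query shows $k$ items, each with a suggested label, and asks whether most of the suggestions are right. Formally, each of $m=\lfloor Rn\rfloor$ queries independently draws a uniform $k$-set $S_a$ and uniform signs $\xi_{ai}$, and
$$f_a(X)=\operatorname{sign}\sum_{i\in S_a}\xi_{ai}X_i.$$
Apart from the random signs, this is the ensemble of [2]. The *majority scheme* uses any odd $k=k_n\to\infty$ with $k_n=O(\log n)$. It does not depend on the crowd.

### 4.1 Performance with an Arbitrary Worker Pool

Let $\Phi$ be the standard normal distribution function. Put $\kappa=2/\pi$ and $\theta(u)=2\Phi(u)-1$, and define
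$$\Gamma(t)=\frac{\sqrt{1+2t}}{(1+t)\sqrt{1-t}},\qquad J(t)=\sum_{j\ge1}\frac{t^j}{2j(2j-1)}=\ln2\cdot\Big(1-H_b\big(\tfrac{1-\sqrt t}2\big)\Big).$$

Suppose the current estimates have correlation $\sqrt t$ with the labels. We will show that, as $k\to\infty$, one more round of message passing gives correlation $\theta(\sqrt s)$, where
$$s\ge\kappa RC\,\Gamma(t).\tag{3}$$
Gaussian recursions of this type are familiar from approximate message passing [11]. The useful feature of (3) is that it depends on the crowd only through $C$. The following lemma compares it with (1).

**Lemma 1.** *If $s>0$ and $t=\theta(\sqrt s)^2$, then $s\le\pi J(t)\Gamma(t)$.*

**Theorem 3.** *For every $R>0$, the majority scheme of rate $R$ is $\lambda^*$-competitive for all crowds.*

The proofs are in Appendices C and D. The query size has to grow. If queries involve at most $k$ items, hammers see an expected fraction at most $kqR$ of the items, so $1-2\hat\epsilon(q)\le kqR$. This violates (2) for small $q$, whatever $\lambda$ is. In particular, the $k$-ary incidence codes of [1] with fixed $k$ have no finite competitive factor.

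### 4.2 Numerical Results

For each error $\hat\epsilon$, let $t=(1-2\hat\epsilon)^2=\theta(\sqrt s)^2$. The table compares the value of $RC$ in (1) with the value at which $t$ is a fixed point of the bound (3). The ratio approaches $\lambda^*$ at low fidelity, where the converse applies. The proofs do not use the table.

| $\hat\epsilon$ | 0.45 | 0.40 | 0.30 | 0.20 | 0.10 |
|---|---|---|---|---|---|
| Known crowd, $1-H_b(\hat\epsilon)$ | 0.00723 | 0.0290 | 0.119 | 0.278 | 0.531 |
| Majority, $s/(\kappa\Gamma(t))$ | 0.0247 | 0.0989 | 0.400 | 0.923 | 1.681 |
| Ratio | 3.42 | 3.40 | 3.37 | 3.32 | 3.17 |

# Appendices

## A Proof of Theorem 2

Fix $\eta\le1/2$ with $1/\eta$ an integer, and set
$$\mathcal L=\{\eta^{-4j}:j=0,\dots,\eta^{-2}-1\},\qquad L_*=\max\mathcal L,\qquad\delta=\eta^2/L_*.$$
In this appendix, constants in $O(\cdot)$ depend only on $M$. The symbol $o(1)$ denotes a quantity that depends only on $M$ and $\eta$ and tends to zero with $\eta$. Every conditional expectation and entropy is also conditioned on the code.

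We first sample queries with replacement. Let $A_1,A_2,\dots$ be independent uniform indices in $\{1,\dots,m\}$, independent of $X$ and the code. Put $Y_j=f_{A_j}(X)$ and $Z_j=(A_j,Y_j)$. For a batch $\mathcal O$ of such observations, write $\mu(\mathcal O)=\mathbb E[X\mid\mathcal O]$. Define
$$\mu_N=\mu(Z_1,\dots,Z_N),\qquad V_N=\mathbb E|\mu_N|^2,\qquad\alpha_N=\tfrac1n\mathbb E\|\mu_N\|_1,$$
$$H_N=H(Y_1,\dots,Y_N\mid A_1,\dots,A_N),\qquad h_N=H_N/N,\qquad v_N=V_N/N.$$

The optimal error from $N$ observations is $(1-\alpha_N)/2$. Both $V_N$ and $\alpha_N$ are nondecreasing. By exchangeability $H_N$ is concave, so $h_N\in[0,\ln M]$ is nonincreasing.

For every $c\in\mathbb R^n$ we have $\mathbb E e^{\langle c,X\rangle}\le e^{|c|^2/2}$. If an event has probability $p$ and $X$ has conditional mean $c$ on it, Jensen's inequality gives $pe^{|c|^2}\le e^{|c|^2/2}$. So $|c|^2\le2\ln(1/p)$, and averaging over the answers gives
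$$V_N\le2H_N\le2N\ln M.\tag{4}$$

### A.1 Choosing the batch size

**Lemma 2.** *There is an integer $K_1=K_1(M,\delta)$ such that, for every integer $N_0\ge1/\delta$, some $N\in[N_0,K_1N_0]$ satisfies*

*(a) $h_N-h_{3N}\le\delta^2$;*

*(b) $V_N-V_{N-1}\le v_N+\delta$;*

*(c) $V_{LN}\le LV_N+O(\delta L^2N)$ for all integers $L\ge1$.*

*Proof.* Let $B=\lceil6M^{2/\delta}\rceil$ and $N_j=B^jN_0$. Some $j\le\lceil\delta^{-2}\ln M\rceil$ has $h_{N_j}-h_{N_{j+1}}\le\delta^2$. Choose $N$ so that $p=N-1$ maximizes $v_p-\delta\ln p$ over the integers $p\ge N_j$. By (4), a maximizer exists and is at most $M^{2/\delta}N_j$. Hence $3N\le N_{j+1}$, which gives (a) and the bound on $N$.

Maximality gives $v_N-v_{N-1}\le\delta/(N-1)$. Since $V_N-V_{N-1}=v_N+(N-1)(v_N-v_{N-1})$, (b) follows.

Maximality also gives $v_{LN}\le v_{N-1}+\delta\ln(2L)$. Moreover $v_{N-1}\le V_N/(N-1)\le v_N+2\delta\ln M$. These imply (c). ∎

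Fix this $N$. Property (a) says that separate batches of answers are nearly independent, a situation also exploited for multiple descriptions in [12].

### A.2 The posterior mean is nearly additive

Given $X$ and the code, $\mu_N$ is a symmetric function of $A_1,\dots,A_N$. Apply (F4) to it. Write its component $\{j\}$ as $u(A_j)$, where $u$ also depends on $X$ and the code. Let $W_r$ be the total expected squared norm of the components with $|S|=r$, so that $V_N=\sum_rW_r$. Let $D=\mu_N-\mu_{N-1}$.

**Lemma 3.** *We have $\mathbb E|D-u(A_N)|^2=O(\delta)$. For every $L\in\mathcal L$,*
$$\mathbb E\Big|\mu_{LN}-\sum_{j\le LN}u(A_j)\Big|^2=O(\eta^2LN).\tag{5}$$

*Proof.* Let $\mu',\mu''$ be the posterior means from two separate batches of size $N$. They are independent and identically distributed given $X$ and the code, so $W_0=\mathbb E\langle\mu',\mu''\rangle$.

Given the indices, the two answer vectors have mutual information $2H_N-H_{2N}\le2\delta^2N$. Also, given the indices, Jensen's inequality shows that $\mathbb E e^{\langle c,\mu'\rangle}\le e^{|c|^2/2}$ for each fixed $c$. Applying (F1) conditionally to $\delta\langle\mu',\mu''\rangle-\delta^2|\mu''|^2/2$ yields
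$$\delta W_0-\delta^2V_N/2\le2\delta^2N.$$
Thus $W_0=O(\delta N)$.

Since $\mu_{N-1}$ does not depend on $A_N$, the components of $D$ with $N\in S$ equal those of $\mu_N$. By symmetry, the martingale property and (b),
$$\sum_r rW_r\le N\,\mathbb E|D|^2=N(V_N-V_{N-1})\le\sum_rW_r+\delta N.$$
Therefore $W_{\ge2}:=\sum_{r\ge2}W_r\le W_0+\delta N=O(\delta N)$, and
$$\mathbb E|D-u(A_N)|^2=\mathbb E|D|^2-\frac{W_1}N\le\frac{W_0+W_{\ge2}}N+\delta=O(\delta).$$

Now split $LN$ observations into $L$ batches of size $N$, and let $T$ be the sum of their posterior means. Then $\mathbb E\langle\mu_{LN},T\rangle=\mathbb E\langle X,T\rangle=LV_N$ and $\mathbb E|T|^2=LV_N+L(L-1)W_0$. Hence
$$\mathbb E|\mu_{LN}-T|^2=V_{LN}-LV_N+L(L-1)W_0.$$
Orthogonality gives
$$\mathbb E\Big|T-\sum_{j\le LN}u(A_j)\Big|^2=L^2W_0+LW_{\ge2}.$$
By (c) and the bounds above, both quantities are $O(\delta L^2N)$. Since $\delta L\le\eta^2$, (5) follows. ∎

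### A.3 The contribution of one answer

The next lemma is a form of the $2/\pi$ bound on the first-level Fourier weight of low-influence functions [13].

**Lemma 4.** *If $c_1,\dots,c_M\in[-\eta,\eta]^n$, then*
$$\mathbb E\max_y\big(2\langle X,c_y\rangle-|c_y|^2\big)\le\gamma_M+o(1).$$

*Proof.* Fix $B>0$. Since $x_+\le4e^{x/4}$, we have $\mathbb E(2\langle X,c\rangle-|c|^2)_+\le4e^{-|c|^2/8}$. So replacing every $c_y$ of norm above $B$ by zero lowers the expectation by at most $4Me^{-B^2/8}$.

Consider any sequence of the resulting systems with $\eta\to0$, and pass to a subsequence on which the Gram matrices converge. By Lindeberg's theorem, $(\langle X,c_y\rangle)_y$ converges in law to a Gaussian vector whose covariance is the limiting Gram matrix. Second moments are bounded, so the expected maximum converges too, and its limit is at most $\gamma_M$. Let $B\to\infty$. ∎

Let $\operatorname{clip}$ denote the projection of $\mathbb R^n$ onto $[-\eta,\eta]^n$. Lemma 4 does not apply directly to $\operatorname{clip}D$, because the possible values of $D$ depend on $X$ through the earlier answers. We remove this dependence by testing against a fresh batch.

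**Lemma 5.** *We have $g:=\mathbb E|\operatorname{clip}D|^2\le\gamma_M+o(1)$.*

*Proof.* By (b) and (4), $g=O(1)$. Take three separate batches: $\mathcal O$ of size $N-1$, $\mathcal O'=(Z'_j)_{j\le N}$ and $\mathcal O''=(Z''_j)_{j\le N}$. Define
$$\psi(a,y)=\operatorname{clip}\big(\mu(\mathcal O,(a,y))-\mu(\mathcal O)\big),$$
with $\psi(a,y)=0$ if the answer $y$ to query $a$ is impossible given $\mathcal O$. Put
$$b=\sum_j\psi(Z''_j),\qquad w=\sum_j\psi(Z'_j)-b.$$

Given $X$, $\mathcal O$ and the code, the $2N$ vectors $\psi(Z_j'),\psi(Z_j'')$ are independent and identically distributed, and their means cancel in $w$. Therefore $\mathbb E|w|^2\le2Ng$. Moreover, $w$ correlates only with the first-order components of $\mu(\mathcal O')$, so
$$\mathbb E\langle\mu(\mathcal O'),w\rangle=N\,\mathbb E\langle u(A_N),\operatorname{clip}D\rangle\ge N\big(g-O(\sqrt\delta)\big).\tag{6}$$
The inequality uses $\langle D,\operatorname{clip}D\rangle\ge|\operatorname{clip}D|^2$, Cauchy–Schwarz and Lemma 3.

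Define the convex functions
$$F(x)=\sum_{j\le N}\max_y\big(2\langle x,\psi(A'_j,y)\rangle-|\psi(A'_j,y)|^2\big)-2\langle x,b\rangle,$$
$$\tilde F(x)=\inf_z\big\{F(z)+|x-z|^2/\eta\big\}.$$
Choosing $y=Y'_j$ in each maximum shows that $F(z)\ge2\langle z,w\rangle-\sum_j|\psi(Z'_j)|^2$. Minimizing over $z$ gives
$$\tilde F(x)\ge2\langle x,w\rangle-\eta|w|^2-\sum_j|\psi(Z'_j)|^2.$$
By (6) and $\delta\le\eta^2$,
$$\mathbb E\tilde F(\mu(\mathcal O'))\ge N(g-O(\eta)).\tag{7}$$

For an upper bound, let $\bar F$ be the average of $F$ over $\{-1,1\}^n$. The linear term averages to zero, so Lemma 4 gives $\bar F\le N(\gamma_M+o(1))$ for every realization of $F$.

Condition on the code and all $3N-1$ indices. For each fixed realization of $F$, (F2) with $\varphi=\eta F/16$ gives
$$\mathbb E\exp\big(\tfrac\eta{16}(\tilde F(X)-\bar F)\big)\le1,$$
where $X$ is uniform. Since $\tilde F$ is convex and $\mu(\mathcal O')$ is a conditional expectation of $X$, the same holds with $\mu(\mathcal O')$ in place of $X$, still with $F$ held fixed.

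The actual $F$ is determined by the answers in $\mathcal O$ and $\mathcal O''$, while $\mu(\mathcal O')$ is determined by those in $\mathcal O'$. Apply (F1) to these two sets of answers, and average over the code and the indices. This gives
$$\tfrac\eta{16}\,\mathbb E\big[\tilde F(\mu(\mathcal O'))-\bar F\big]\le H_N+H_{2N-1}-H_{3N-1}\le3N(h_N-h_{3N})\le3N\delta^2.$$
Together with (7), this yields $g\le\gamma_M+o(1)+O(\eta)+48\delta^2/\eta=\gamma_M+o(1)$. ∎

### A.4 From squared error to label error

Assume $L_*N\le n$, so that $s_L:=\sqrt{LN/n}\le1$ for all $L\in\mathcal L$. Write $u=u(A_1)$, and note that $\mathbb E|u|^2=W_1/N\le2\ln M$.

For a given $L$, split $u=u^{\rm s}+u^{\rm m}+u^{\rm l}$. The three parts keep the coordinates whose absolute values lie in $[0,\eta s_L]$, $(\eta s_L,s_L/\eta]$ and $(s_L/\eta,\infty)$, respectively. The middle intervals are disjoint for the $\eta^{-2}$ values of $L$. We may therefore fix $L\in\mathcal L$ with $\mathbb E|u^{\rm m}|^2=O(\eta^2)$. Write $s=s_L$.

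The map $\operatorname{clip}$ is 1-Lipschitz and $|u^{\rm s}|\le|\operatorname{clip}u|$. So Lemmas 3 and 5 give $\mathbb E|u^{\rm s}|^2\le\gamma_M+o(1)$.

Given $X$ and the code, $u$ has mean zero. Hence $\sum_{j\le LN}u(A_j)=T^{\rm s}+T^{\rm m}+T^{\rm l}$, where each $T$ is the sum of the conditionally centered copies of one part. Apply (F3) conditionally to each coordinate of $T^{\rm s}$, and then use Cauchy–Schwarz:
$$\mathbb E\|T^{\rm s}\|_1\le\sqrt{2/\pi}\,\sqrt{nLN\,\mathbb E|u^{\rm s}|^2}+2\eta sn\le(\beta_M+o(1))\,sn.$$
For the other two parts,
$$\mathbb E\|T^{\rm m}\|_1\le\sqrt{nLN\,\mathbb E|u^{\rm m}|^2}=O(\eta sn),$$
$$\mathbb E\|T^{\rm l}\|_1\le2LN\,\mathbb E\|u^{\rm l}\|_1\le2LN\,\frac\eta s\,\mathbb E|u|^2=O(\eta sn).$$
The error in (5) adds $O(\eta sn)$ in expected $\ell_1$ norm. With $N'=LN$, we conclude that
$$\alpha_{N'}\le(\beta_M+o(1))\sqrt{N'/n}.\tag{8}$$

### A.5 Returning to the spammer-hammer crowd

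Let $K_0=\max\{K_1L_*,\,1/\delta,\,\eta^{-4}\}$ and $K=8K_0^2$. Given $q_0$ as in the theorem, take $N_0=\lfloor q_0m/K_0\rfloor\ge K_0$. Then $L_*N\le K_0N_0\le q_0m\le n$, so (8) holds for some $N'\in[N_0,q_0m]$.

Put $\tau=(1-\eta)N'/m$ and $q=1-e^{-\tau}$. Since $\tau\le q_0\le\eta$, we have $(1-\eta)\tau\le q\le\tau$. Thus $q\in[q_0/(8K_0),q_0]$ and $N'\le qm/(1-\eta)^2$.

Draw a Poisson number $P$ of observations, with mean $\tau m$. Each query is then seen with probability $q$, independently of the others. Repetitions add no information, so $1-2\hat\epsilon(q)=\mathbb E\alpha_P$.

Chebyshev's inequality gives $\Pr(P>N')\le1/(\eta^2N')\le\eta^2$, and (4) gives $\alpha_p\le\sqrt{2p\ln M/n}$. By monotonicity and Cauchy–Schwarz,
$$1-2\hat\epsilon(q)\le\alpha_{N'}+\eta\sqrt{2N'\ln M/n}\le(\beta_M+o(1))\sqrt{qm/n}.$$
Choose $\eta$ so that the $o(1)$ term is at most $\zeta$. ∎

## B Proof of Corollary 1

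**The constants.** A choice of points $c_y$ partitions $\mathbb R^d$ according to the maximizing index. For a fixed partition, the best points are the centroids. Hence
$$\gamma_M=\sup\mathbb E\big|\mathbb E[G\mid Y]\big|^2,$$
where $Y$ ranges over functions of $G$ with at most $M$ values. The argument for (4) then gives $\gamma_M\le2\ln M$.

The probability that a planar standard Gaussian falls outside $[-x,x]^2$, computed in polar coordinates, is
$$1-\theta(x)^2=\mathbb E e^{-x^2U},\qquad U=\frac1{2\cos^2\phi}\in[\tfrac12,1],\tag{9}$$
where $\phi$ is uniform on $[0,\pi/4]$. For $M=2$, the cells of two distinct points are half-spaces. A boundary at distance $x$ from the origin gives the value $\kappa e^{-x^2}/(1-\theta(x)^2)$. By (9) this is at most $\kappa$, with equality at $x=0$. So $\gamma_2=2/\pi$.

**Upper bound.** Fix a scheme, $\zeta\in(0,1)$ and a sufficiently small $q_0$. For large $n$, Theorem 2 supplies $q_n\in[q_0/K,q_0]$. Along a subsequence, $q_n\to q_*>0$. For $q=(1-\zeta)q_*$, monotonicity gives
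$$1-2\hat\epsilon(q)\le(\beta_M+\zeta)\sqrt{qR/(1-\zeta)}.$$
Letting $q_0\to0$ and then $\zeta\to0$ shows that the limit inferior is at most $\beta_M$.

Since $1-H_b(\hat\epsilon)\sim(1-2\hat\epsilon)^2/(2\ln2)$ as $\hat\epsilon\to1/2$, condition (2) forces
$$\lambda\ge\frac{2\ln M}{\beta_M^2}=\frac{\pi\ln M}{\gamma_M}.$$
For $M=2$ this equals $\lambda^*$.

**Lower bound.** Fix a partition of $\mathbb R^d$ with centroids $c_y$ for which $\gamma=\mathbb E|c_Y|^2$ is close to $\gamma_M$. Draw independent standard Gaussian vectors $g_{ai}\in\mathbb R^d$. Query $a$ asks for the cell $Y_a$ containing $G_a=n^{-1/2}\sum_iX_ig_{ai}$. Estimate $X_i$ by the sign of $\sum_a\langle g_{ai},c_{Y_a}\rangle$, summed over the hammers.

We can write $X_ig_{ai}=G_a/\sqrt n+\sqrt{1-1/n}\,G'_a$, with $G'_a$ standard Gaussian and independent of $G_a$. The terms $X_i\langle g_{ai},c_{Y_a}\rangle$ are independent over $a$. They have mean $\gamma/\sqrt n$, variance tending to $\gamma$, and bounded third absolute moments. The central limit theorem gives $1-2\hat\epsilon(q)\ge\theta(\sqrt{\gamma qR})$. The right side is asymptotic to $\sqrt{2\gamma qR/\pi}$ as $q\to0$. ∎

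## C Proof of Lemma 1

The variable $U$ in (9) has mean $\kappa$ and variance
$$\sigma^2=\frac4{3\pi}-\frac4{\pi^2}=0.01912\ldots$$
Also $\kappa-U\le\kappa-\frac12<0.137<\sigma$.

Following Bennett [14], take the quadratic that is tangent to $e^{sx}$ at $x=-\sigma$ and meets it at $x=\sigma$. The third derivative of $e^{sx}$ is positive, so this quadratic dominates $e^{sx}$ on $(-\infty,\sigma]$. Its expectation depends only on the first two moments. Hence
$$\mathbb E e^{s(\kappa-U)}\le\cosh(s\sigma)\le e^{s^2/100}.$$
Put $\ell=-\ln(1-t)$. By (9), $\ell\ge\kappa s-s^2/100$ and $\ell\ge s/2$. Therefore
$$\kappa s\le\ell(1+\ell/25).\tag{10}$$

Let $Q=(1+t)/\sqrt{1+2t}$, so that $Q\le1+t^2/(2+4t)\le7/6$. Since $2J(t)/t\ge1+t/6+t^2/15$,
$$\frac{2J(t)}t-Q\ge\frac{t(1-t)}{6(1+2t)}+\frac{t^2}{15}\ge\frac t{18}.$$
Thus $2J(t)/(tQ)\ge1+t/21$. We also have $t/\sqrt{1-t}=2\sinh(\ell/2)\ge\ell(1+\ell^2/24)$ and $t\ge\ell-\ell^2/2$. It follows that
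$$2J(t)\Gamma(t)=\frac{2J(t)}{tQ}\cdot\frac t{\sqrt{1-t}}\ge\ell\Big(1+\frac t{21}+\frac{\ell^2}{24}\Big)\ge\ell\Big(1+\frac\ell{21}\Big).$$
By (10), this is at least $\kappa s=2s/\pi$. ∎

## D Proof of Theorem 3

We may assume $C>0$. For a worker of skill $\epsilon$, put $\rho=1-2\epsilon$ and $r=\rho^2$. Let $Y_a\in\{-1,1\}$ be the reported answer to query $a$.

**Reduction to a tree.** Explore the item-query graph from a given item to any fixed depth. Since $k=O(\log n)$, the explored part has polylogarithmic size with probability tending to one. The probability of a cycle and the total error of the Poisson approximation to the degrees therefore tend to zero. So we may work on the tree in which each item has $\mathrm{Poisson}(Rk)$ child queries, and each query has $k-1$ child items.

**The estimates.** We construct estimates that use $\ell$ levels of queries below an item. Their correlation with the label will tend to a number $\sqrt{t_\ell}<1$ as $k\to\infty$. For $\ell=0$ use a fair coin, so $t_0=0$.

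Suppose the level-$\ell$ estimates $\hat X_j$ have been constructed. Write $t=t_\ell$ and
$$b=1-\sqrt{\frac{1+t}{1+2t}}\in[0,\tfrac15).$$
For each child query $a$ of item $i$, put
$$u_a=\sqrt{\frac t{(1-t)(k-1)}}\sum_{j\in S_a\setminus\{i\}}\xi_{aj}\hat X_j,\qquad\Psi_a=\frac{\rho_a}{1-br_a}\big(Y_a-\rho_a\theta(u_a)\big)e^{-u_a^2/2}.$$
The new estimate of $X_i$ is the sign of $\sum_a\xi_{ai}\Psi_a$, with ties broken by a fair coin.

The variables $z_{aj}=\xi_{aj}X_j$ are independent uniform signs. By induction, $X_j\hat X_j$ is a function of the $z$'s, skills and errors below $j$, and of independent coins. So the products $X_j\hat X_j$ for the children of $a$ are independent and identically distributed, and are independent of the signs $z_{aj}$, $j\in S_a$. The new estimate is correct when $\sum_az_{ai}\Psi_a>0$. This is a compound Poisson sum of bounded terms. Let
$$\omega=\mathbb E\frac r{1-br}.$$

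**Mean of a term.** If $\sum_{j\ne i}z_{aj}\ne0$, then $\Psi_a$ does not depend on $z_{ai}$, and the contribution to the mean is zero. The tie $\sum_{j\ne i}z_{aj}=0$ has probability asymptotic to $\sqrt{\kappa/k}$. Given a tie, the correct answer is $z_{ai}$, while $u_a$ is independent of $z_{ai}$ and converges in law to $\mathcal N(0,t)$. Hence
$$\sqrt k\;\mathbb E[z_{ai}\Psi_a]\to\omega\sqrt{\frac\kappa{1+t}}.$$

**Second moment of a term.** The sums $\sum_{j\in S_a}z_{aj}$ and $\sum_{j\ne i}\xi_{aj}\hat X_j$, divided by $\sqrt k$, converge jointly to standard normals with correlation $\sqrt t$. In the limit, $u_a$ becomes $u\sim\mathcal N(0,t/(1-t))$, and the reported answer has conditional mean $\rho\,\theta(u)$. Thus
$$\mathbb E\Psi_a^2\to\nu:=\mathbb E\Big[\frac r{(1-br)^2}\big(1-r\theta(u)^2\big)e^{-u^2}\Big]>0.$$
By (9), $1-r\theta(u)^2\le1-r+re^{-u^2/2}$. Evaluating the Gaussian integrals gives
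$$\nu\le\mathbb E\Big[\frac r{(1-br)^2}\Big((1-r)\sqrt{\tfrac{1-t}{1+t}}+r\sqrt{\tfrac{1-t}{1+2t}}\Big)\Big]=\omega\sqrt{\frac{1-t}{1+t}}.$$

**The recursion.** The cumulants of $k^{-1/2}\sum_az_{ai}\Psi_a$ of order three and above tend to zero. So this sum converges to a normal law with mean $R\omega\sqrt{\kappa/(1+t)}$ and variance $R\nu$. Consequently $t_{\ell+1}=\theta(\sqrt{s_{\ell+1}})^2<1$, where
$$s_{\ell+1}=\frac{\kappa R\omega^2}{(1+t)\nu}\ge\frac{\kappa R\omega}{\sqrt{1-t^2}}.$$

We now compare $\omega$ with $C$. The series $1-H_b(\epsilon)=J(r)/\ln2$ has nonnegative coefficients summing to one, and the first is $1/(2\ln2)<3/4$. So $1-H_b(\epsilon)\le r(3+r)/4$. Since $b<1/5$, the function $(3+r)(1-br)$ is increasing on $[0,1]$, and is therefore at most $4(1-b)$. Combining these,
$$\frac r{1-br}\ge\frac{1-H_b(\epsilon)}{1-b}.$$
Hence $\omega\ge C/(1-b)$, and $s_{\ell+1}\ge\kappa RC\,\Gamma(t_\ell)$. This is (3).

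**Conclusion.** Let $t_*=\sup_\ell t_\ell$. The optimal decoder is at least as good as each of these estimates, so $\hat\epsilon\le(1-\sqrt{t_*})/2$. If $t_*=1$, then $\hat\epsilon=0$ and (2) holds.

Otherwise $s_*=\sup_{\ell\ge1}s_\ell$ is finite and positive, and $t_*=\theta(\sqrt{s_*})^2$. Continuity of $\Gamma$ and Lemma 1 give
$$\kappa RC\,\Gamma(t_*)\le s_*\le\pi J(t_*)\Gamma(t_*).$$
Therefore
$$1-H_b(\hat\epsilon)\ge\frac{J(t_*)}{\ln2}\ge\frac{2RC}{\pi^2\ln2}=\frac{RC}{\lambda^*}.\qquad∎$$
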